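\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath, amssymb, amsthm, a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}_0}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rs}{\rho_\star}
\newcommand{\rb}{\rho_{\text{\tiny$B\!M$}}}
\newcommand{\rml}{\rho_{\text{\tiny$M\!L$}}}
\newcommand{\bD}{\overline{\Delta}}
\newcommand{\bd}{\overline{\delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Asymptotic expansions of Laplace integrals\\ for quantum compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
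The Bayesian mean and variance of a quantum observable are ratios of Laplace integrals over the $d\times d$ density matrices. Six and Rouchon expanded them around the maximum likelihood (MaxLike) estimate for fixed $d$, and suggested doing the same for large dimension and small rank. We obtain such expansions. For the flat prior, their centre is the maximum of the log-likelihood plus $d\log\det\rho$. For arbitrary data from $o(d^2)$ measurement operators, this point approximates the Bayesian mean in all but $o(d)$ directions, and the order $d^2$ is sharp. Under an explicit condition on the data, the posterior law of every observable is nearly Gaussian, with explicit mean and variance. The condition holds for all states of rank $r\ll d^{1/3}/\log^{4/3}d$ measured through $O(rd\log^6 d)$ random Pauli observables with imperfect detection, uniformly in the number of copies. We need neither informational completeness, nor strict complementarity, nor a lower bound on the non-zero eigenvalues. In this setting the Bayesian mean needs of order $d^3$ copies to recover a pure state, whereas MaxLike needs $O(d^2\log d)$.
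\end{abstract}

\section{Introduction}

In quantum state tomography, $N$ copies of an unknown state are measured. The state belongs to the set $\DD$ of $d\times d$ density matrices, $d\geq2$. The outcomes are described by non-zero matrices $Y_1,\dots,Y_M\geq0$, and $Y_\mu$ is observed $n_\mu$ times, with $\sum_\mu n_\mu=N$. The log-likelihood is
$$
Nf(\rho)=\sum_\mu n_\mu\log\Tr(\rho Y_\mu).
$$
Bayesian estimation~\cite{BK1} reports, for an observable $A$, the mean and the variance
\begin{equation}\label{eq:IV}
I_A=\frac{\int_\DD \Tr(\rho A)\,e^{Nf(\rho)}\,\mathbb P_0(\rho)\dd\rho}{\int_\DD e^{Nf(\rho)}\,\mathbb P_0(\rho)\dd\rho},
\qquad
V_A=\frac{\int_\DD \big(\Tr(\rho A)-I_A\big)^2 e^{Nf(\rho)}\,\mathbb P_0(\rho)\dd\rho}{\int_\DD e^{Nf(\rho)}\,\mathbb P_0(\rho)\dd\rho}.
\end{equation}
The Bayesian mean state $\rb$ is defined by $I_A=\Tr(\rb A)$. We use the induced priors $\mathbb P_0(\rho)\propto(\det\rho)^{K-d}$ with $K\geq d$~\cite{ZS}. The main case is the flat prior, $K=d$.

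These integrals have dimension $d^2-1$, and in practice they are evaluated by Markov chains~\cite{Lukens}. Exact formulas lead to $\alpha$-permanents~\cite{Shch}, and for a prior on pure states the problem is NP-hard~\cite{Meiburg}. Six and Rouchon~\cite{SR} reduced it to convex optimization when $d$ and $f$ are fixed and $N\to\infty$. They proved that $I_A=\Tr(\rml A)+O(1/N)$, where $\rml$ is the MaxLike estimate. They also proved that $NV_A$ converges to an explicit quadratic form, even when $\rml$ is rank deficient. They assume that the $Y_\mu$ span all Hermitian matrices, and that the Lagrange multiplier of the constraint $\rho\geq0$ is invertible on the kernel of $\rml$ (strict complementarity). Their paper ends with the suggestion that expansions of this kind could be useful in compressed sensing~\cite{Gross,Flammia}, where $d$ is large and the rank is small.

Their assumptions all fail in that regime. The dimension grows and most directions are not measured. When the true state has low rank, the multiplier tends to zero and the rank of $\rml$ is random~\cite{SBK}. The general results that we know of do not apply either. The boundary Bernstein--von Mises theorem of~\cite{BG} concerns an orthant in fixed dimension. High-dimensional Laplace approximations~\cite{Spok,Kats} start from an interior mode and show that the whole posterior is nearly Gaussian. Here this is false even without data, since the spectrum of a uniform element of $\DD$ follows the Marchenko--Pastur law and not the semicircle law. The bounds of~\cite{MA} control the risk of pseudo-Bayesian estimators, but do not evaluate~\eqref{eq:IV}.

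We expand around the solution of another convex program,
\begin{equation}\label{eq:hedged}
\rs=\operatorname*{argmax}_{\rho\in\DD}\ \big(Nf(\rho)+K\log\det\rho\big).
\end{equation}
This is the hedged MaxLike estimate of Blume-Kohout~\cite{BK2}, who used a coefficient close to $1/2$. The mode of the posterior corresponds to the coefficient $K-d$. The difference $d\log\det\rho$ accounts for the boundary of $\DD$. The same barrier appears in maximum entropy formulas for volumes of spectrahedra~\cite{DLR}, which follow the work of Barvinok, Hartigan and Rudelson on polyhedra~\cite{BH,BR}.

The paper has two parts. Section~\ref{sec:laplace} deals with arbitrary data. Theorem~\ref{thm:mean} compares $\rb$ with $\rs$ without any assumption. Theorem~\ref{thm:main}, our main result, gives the mean, the variance and the law of every observable, with a non-asymptotic remainder. Section~\ref{sec:cs} deals with compressed sensing. Lemma~\ref{lem:rip} bounds this remainder under a restricted isometry property, and theorem~\ref{thm:pauli} concludes for Pauli measurements of a low-rank state.

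\section{Asymptotic expansion of Laplace's integral in large dimension}\label{sec:laplace}

For Hermitian matrices we write $\ip AB=\Tr(AB)$ and $A\circ B=(AB+BA)/2$. The Frobenius, trace and operator norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. The space of traceless Hermitian matrices is $\HH$. In this section the $n_\mu\geq0$ may be real numbers. The constants $C,c>0$ and those in $O(\cdot)$ are universal, and may change from line to line.

The maximum in~\eqref{eq:hedged} is unique and positive definite. Set
$$
a_\mu=\frac{Y_\mu}{\Tr(\rs Y_\mu)}-I,\qquad \widehat X=\rs^{-1/2}X\rs^{-1/2},\qquad \phi(x)=x-\log(1+x).
$$
Then $\ip{a_\mu}{\rs}=0$, and the optimality condition is
\begin{equation}\label{eq:kkt}
\sum_\mu n_\mu a_\mu+K\rs^{-1}=Kd\,I .
\end{equation}
We use four known facts on log-concave laws.
\begin{itemize}
\item[(L1)] Marginals of log-concave functions are log-concave~\cite{Prekopa}.
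\item[(L2)] If $y$ has a log-concave density $g$ on $\mathbb R^m$, then $\log g(\E y)\geq\E\log g(y)\geq\log\sup g-m$~\cite{Fradelizi,BM}.
\item[(L3)] A real log-concave variable $\xi$ of variance $\sigma^2$ satisfies $\mathbb P(|\xi-\E\xi|>x\sigma)\leq e^{1-x}$~\cite{LV}. In particular $\E|\xi-\E\xi|^4\leq C\sigma^4$.
\item[(L4)] If a log-concave law on $\mathbb R^n$, $n\geq2$, has covariance at most the identity, then $\Var u\leq C\log n\ \E|\nabla u|^2$ for every locally Lipschitz $u$. This is Klartag's bound~\cite{Klartag} for the Kannan--Lov\'asz--Simonovits problem.
\end{itemize}

\begin{thm}\label{thm:mean}
Let $m$ be the dimension of the span of the $Y_\mu$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\rs^{-1/2}\rb\,\rs^{-1/2}$. For all data and all $K\geq d$,
\begin{equation}\label{eq:universal}
K\sum_{j=1}^d\phi\Big(\frac{\lambda_j-1}{2}\Big)+\sum_\mu n_\mu\,\phi\Big(\frac{\ip{a_\mu}{\rb}}{2}\Big)\leq(1+\log2)\,m .
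\end{equation}
In particular, for $0<x\leq1$, at most $21m/(Kx^2)$ of the $\lambda_j$ lie outside $[1-x,1+x]$.
\end{thm}

\begin{proof}
As in~\cite{BH,BR,DLR}, we compare with an exponential family whose mean is the barrier point. Draw $\rho$ from the posterior, and multiply it by an independent Gamma variable of shape $N+Kd$. The product $X$ has a density proportional to $e^{Nf(X)-\Tr X}(\det X)^{K-d}$ on the cone $X\geq0$. Put $W=\widehat X/(N+Kd)$. Its mean is $\overline W=\rs^{-1/2}\rb\,\rs^{-1/2}$. By~\eqref{eq:kkt},
$$
\Tr X=\sum_\mu n_\mu t_\mu+K\Tr W,\qquad\text{where}\quad t_\mu=\frac{\ip{\rs^{1/2}Y_\mu\rs^{1/2}}{W}}{\Tr(\rs Y_\mu)} .
$$
The law of $W$ is therefore proportional to $e^{-\Phi}\omega$. Here $\Phi=\sum_\mu n_\mu\phi(t_\mu-1)$ is convex and vanishes at $W=I$, and $\omega\propto e^{-K\Tr W}(\det W)^{K-d}$ is the complex Wishart density. This density is log-concave, has mean $I$, and satisfies, for $\Theta<KI$,
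$$
\Lambda(\Theta):=\log\int e^{\ip\Theta{W-I}}\omega(W)\dd W=-K\log\det(I-\Theta/K)-\Tr\Theta .
$$

Let $y\in\mathbb R^m$ be the orthogonal projection of $W$ on the span of the $\rs^{1/2}Y_\mu\rs^{1/2}$. The function $\Phi$ depends on $y$ only. Let $g$ and $g_\Theta$ be the marginals in $y$ of $\omega$ and of $e^{\ip\Theta{W-I}}\omega$. Both are log-concave by (L1). Let $\zeta(y)$ be the conditional mean of $\ip\Theta{W-I}$ given $y$, which is the same under $\omega$ and under the posterior. We have $\int g\zeta=0$, and $g_\Theta\geq ge^{\zeta}$ by Jensen's inequality. Hence, whenever $g(y)>0$,
$$
e^{\Lambda(\Theta)}=2^{-m}\!\int g_\Theta\Big(\frac{y+y'}2\Big)\dd y'
\geq2^{-m}\sqrt{g(y)}\,e^{\zeta(y)/2}\!\int\!\sqrt{g}\,e^{\zeta/2}
\geq2^{-m}\sqrt{\frac{g(y)}{\sup g}}\ e^{\zeta(y)/2}.
$$
The last step uses $\sqrt g\geq g/\sqrt{\sup g}$ and $\int ge^{\zeta/2}\geq1$.

Let $y_\star$ be the projection of $I$. Applying (L2) first to the posterior density of $y$, then to $g$, we get
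$$
\E[\log g-\Phi]\geq\log g(y_\star)-m\geq\log\sup g-2m,
$$
where $\E$ is the posterior expectation. Take logarithms in the previous inequality and average over the posterior. With $W'=(\overline W+I)/2$, this gives
$$
\ip\Theta{W'-I}-\Lambda(\Theta)+\tfrac12\E\Phi\leq(1+\log2)\,m .
$$
For $\Theta=K(I-W'^{-1})$, the first two terms add up to $K(\Tr W'-d-\log\det W')$. By convexity, $\frac12\E\Phi\geq\Phi(W')$. This proves~\eqref{eq:universal}. The last claim follows from $\phi(\pm x/2)\geq x^2/12$.
\end{proof}

The order $m$ in~\eqref{eq:universal} cannot be improved. Take $K=d\geq8$ and $1\leq k\leq d/2$. Let $E$ range over the matrices $e_ie_j^\dag+e_je_i^\dag$ and $\sqrt{-1}\,(e_ie_j^\dag-e_je_i^\dag)$ with $i\leq k$ and $j>i$, and observe each $I\pm E$ exactly $n$ times. Then $m\leq2kd$ and $\rs=I/d$. As $n\to\infty$, the posterior tends to the uniform law on the states whose first $k$ rows vanish off the diagonal. Under this law, $\E\rho_{ii}=1/(k+(d-k)^2)$ for $i\leq k$. So $k$ of the $\lambda_j$ end up below $4/d$, and the left side of~\eqref{eq:universal} is at least $ckd$.

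The case $k=1$ of this example shows that an expansion valid for \emph{every} observable needs a condition on the data. To state it, consider the bilinear forms
\begin{equation}\label{eq:H}
F(X,Z)=\sum_\mu n_\mu\ip{a_\mu}X\ip{a_\mu}Z,\qquad H(X,Z)=F(X,Z)+K\Tr\big(\rs^{-1}X\rs^{-1}Z\big).
\end{equation}
On $\HH$, $F$ is the observed Fisher information at $\rs$, and $-H$ is the Hessian of the function maximized in~\eqref{eq:hedged}. By~\eqref{eq:kkt}, $K\rs^{-1}$ plays the role of the Lagrange multiplier. The last term of $H$ is thus the counterpart of the curvature term in the super-operator of~\cite{SR}.

Write $F[X]=F(X,X)$ and $\|X\|=H(X,X)^{1/2}$. For a Hermitian matrix $A$, let $H^{-1}A$ be the element of $\HH$ such that $H(H^{-1}A,Z)=\ip AZ$ for all $Z\in\HH$. Set
$$
\sigma_A=\|A\|_*=\ip A{H^{-1}A}^{1/2},\qquad h_\mu=\|a_\mu\|_*^2,\qquad p=\sum_\mu n_\mu h_\mu .
$$
Thus $\|\cdot\|_*$ is the dual of the norm $\|\cdot\|$ on $\HH$. The number $p\leq d^2$ is the trace of $F$ with respect to $H$. It counts the directions in which the data dominate the barrier. From $|\widehat Z|\leq\|Z\|/\sqrt K$ we get $\|A\|_*\leq\Tr(\rs A)/\sqrt K$ for $A\geq0$. Together with the Cauchy--Schwarz inequality, this gives, for all real $c_\mu$,
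\begin{equation}\label{eq:basic}
h_\mu\leq\frac1K,\qquad\|K\rs^{-1}\|_*\leq\sqrt{Kd},\qquad\Big\|\sum_\mu n_\mu c_\mu a_\mu\Big\|_*^2\leq\sum_\mu n_\mu c_\mu^2 .
\end{equation}

For $Z\in\HH$, let $B_Z$ be the Hermitian solution of $\rs\circ B_Z=Z$. It satisfies $\ip{B_Z}\rs=0$. Put
$$
T_ZX=B_Z\circ X-\ip{B_Z}X\,\rs\in\HH,\qquad\EE[Z]=\sum_\mu n_\mu\|B_Z\circ a_\mu\|_*^2 ,
$$
and note that $\ip{a_\mu}{T_ZX}=\ip{B_Z\circ a_\mu}X$. The first correction to the mean is the matrix $\Delta_1\in\HH$ defined by
\begin{equation}\label{eq:Delta1}
H(\Delta_1,Z)=\sum_\mu n_\mu\Big(h_\mu\ip{a_\mu}Z-\ip{B_Z\circ a_\mu}{H^{-1}a_\mu}\Big),\qquad Z\in\HH .
\end{equation}
Let $\eta\geq0$ and $\gamma\geq K^{-1/2}$ be the smallest numbers such that, for all $X,Z\in\HH$,
$$
\EE[Z]\leq\eta^2\|Z\|^2,\qquad\|T_ZX\|\leq\gamma\|Z\|\,\|X\|,\qquad\sqrt{Kd}\,\|B_Z\|_*\leq\gamma\|Z\| .
$$
Finally, set $\overline\eta^{\,2}=\sum_\mu n_\mu\EE[H^{-1}a_\mu]$ and
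\begin{equation}\label{eq:eps}
b=1+\|\Delta_1\|+\overline\eta+\frac p{\sqrt{Kd}},\qquad\eps=\big(\eta+\gamma b+\gamma\eta\sqrt p\big)\log(dM).
\end{equation}
These numbers depend only on $\rs$, $K$ and the data, and involve no integral. In section~\ref{sec:cs}, $b$ is at most of the order of the rank, and $\eps$ tends to zero with $1/d$.

\begin{thm}\label{thm:main}
There are universal constants $c,C>0$ such that, if $\eps\leq c$, every non-scalar observable $A$ satisfies
\begin{equation}\label{eq:main}
\big|I_A-\Tr\big((\rs+\Delta_1)A\big)\big|\leq C\eps b\,\sigma_A,\qquad\big|V_A-\sigma_A^2\big|\leq C\eps\,\sigma_A^2 .
\end{equation}
In particular $|I_A-\Tr(\rs A)|\leq2b\,\sigma_A$. Moreover, the posterior law of $(\Tr(\rho A)-I_A)/\sigma_A$ is within $C\eps$ of the standard normal law in total variation.
\end{thm}

\begin{proof}
We integrate by parts along flows that preserve $\DD$, as in the Dyson--Schwinger equations of random matrix theory~\cite{Guionnet}. We bound the remainder with (L4), which requires a rough a priori estimate. We then remove that assumption by deforming the integral into a classical Laplace integral.

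For $c$ small enough, $\gamma b\leq1/8$. Hence $b\leq\sqrt K/8$. We also have $p\leq b\sqrt{Kd}\leq bK$.

\medskip\noindent\emph{Step 1: regularization.}
Put $\Delta=\rho-\rs$ and $\delta_\mu=\ip{a_\mu}\Delta$. By~\eqref{eq:kkt},
$$
Nf(\rho)-Nf(\rs)=-K\ip{\rs^{-1}}\Delta-\sum_\mu n_\mu\phi(\delta_\mu).
$$
Let $\tilde\phi$ equal $\phi$ on $[-\frac12,\infty)$, and equal its second-order Taylor polynomial at $-\frac12$ elsewhere. It is convex, and $\tilde\phi\leq\phi$. Its derivative $\psi$ satisfies $\psi(0)=0$ and
\begin{equation}\label{eq:psi}
0<\psi'\leq4,\qquad|\psi'(x)-1|\leq16|x|,\qquad|\psi(x)-x+x^2|\leq18|x|^3 .
\end{equation}
Until step~7, all expectations refer to the log-concave law on $\DD$
$$
\tilde\pi(\rho)\propto\exp\Big(-K\ip{\rs^{-1}}\Delta-\sum_\mu n_\mu\tilde\phi(\delta_\mu)\Big)(\det\rho)^{K-d}.
$$

\medskip\noindent\emph{Step 2: integration by parts.}
Fix $Z\in\HH$. Write $B=B_Z$, $T=T_Z$, $z_\mu=\ip{a_\mu}Z$ and $\beta=\ip B\Delta=\ip B\rho$. The maps $\rho\mapsto e^{\theta B/2}\rho\,e^{\theta B/2}/\Tr(e^{\theta B}\rho)$, $\theta\in\mathbb R$, are diffeomorphisms of $\DD$. They multiply $\det\rho$ by a smooth positive factor, and their generator is
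$$
v(\rho)=B\circ\rho-\beta\rho=Z+T\Delta-\beta\Delta .
$$
The map $X\mapsto B\circ X-\ip BX\rho$ sends all Hermitian matrices into $\HH$ and has trace $d\Tr B-\beta$. So the divergence of $v$ on $\DD$ is $d\Tr B-d^2\beta$. The derivative of $\log\det\rho$ along $v$ is $\Tr B-d\beta$. Since $\rs^{-1}\circ B=\rs^{-1}Z\rs^{-1}$,
$$
\ip{\rs^{-1}}v=\Tr B-d\beta+\Tr(\rs^{-1}Z\rs^{-1}\Delta)-\beta\ip{\rs^{-1}}\Delta .
$$
Let $u$ be a $C^1$ function. Change variables in $\int u\,\tilde\pi$ along the flow, and differentiate at $\theta=0$. There is no boundary term, and the terms $K(\Tr B-d\beta)$ cancel. This cancellation dictates the coefficient $K$ in~\eqref{eq:hedged}. We obtain
\begin{equation}\label{eq:stein}
\E\big[\big(H(Z,\Delta)+R\big)\,u\big]=\E\ip{\nabla u}v,\qquad R=R_1+R_2-R_3,
\end{equation}
where, with $S=\sum_\mu n_\mu\psi(\delta_\mu)a_\mu$ and $U=\ip{K\rs^{-1}+S}\Delta$,
$$
R_1=\sum_\mu n_\mu\big(\psi(\delta_\mu)-\delta_\mu\big)z_\mu,\qquad R_2=\ip S{T\Delta},\qquad R_3=\beta U .
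$$

\medskip\noindent\emph{Step 3: size of the remainder.}
Write $\bD=\E\Delta$ and $\bd_\mu=\E\delta_\mu$. In steps 3 to 5 we assume that
\begin{equation}\label{eq:apriori}
\Var\ip A\Delta\leq2\|A\|_*^2\quad\text{for all }A,\qquad\|\bD\|\leq2b .
\end{equation}
Then (L4), applied in the Euclidean space $(\HH,\|\cdot\|)$, gives
\begin{equation}\label{eq:poincare}
\Var u\leq C\log d\ \E\|\nabla u\|_*^2 .
\end{equation}
By (L3), the $L^4$ norm of $\ip A\Delta$ is at most $Cb\|A\|_*$, and that of $\delta_\mu$ is at most $C(\sqrt{h_\mu}+|\bd_\mu|)$. From~\eqref{eq:basic},
\begin{equation}\label{eq:sums}
\sqrt{h_\mu}\leq\gamma,\qquad|\bd_\mu|\leq2\gamma b\leq\tfrac14,\qquad\sum_\mu n_\mu\bd_\mu^2\leq4b^2,\qquad\sum_\mu n_\mu h_\mu^2\leq\frac pK\leq b .
\end{equation}
It follows that the $L^2$ norm of $F[\Delta]$ is at most $C(p+b^2)$. By~\eqref{eq:psi} we also have $|\E\psi(\delta_\mu)|\leq C(|\bd_\mu|+h_\mu)$, so that
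\begin{equation}\label{eq:Epsi}
\sum_\mu n_\mu\big(\E\psi(\delta_\mu)\big)^2\leq Cb^2,\qquad|\ip{\E S}X|\leq Cb\|X\| .
\end{equation}
Take $\|Z\|=1$, so that $\sum_\mu n_\mu z_\mu^2\leq1$. We bound the three gradients with the last inequality of~\eqref{eq:basic}.
\begin{itemize}
\item We have $\nabla R_1=\sum_\mu n_\mu(\psi'(\delta_\mu)-1)z_\mu a_\mu$. Thus $\E\|\nabla R_1\|_*^2\leq C\max_\mu\E\delta_\mu^2\leq C\gamma^2b^2$.

\item The differential of $R_2$ is the sum of $\sum_\mu n_\mu\psi'(\delta_\mu)\ip{a_\mu}{T\Delta}a_\mu$ and of the linear form $X\mapsto\ip S{TX}$. The mean square of the dual norm of the first term is at most $16\,\E F[T\Delta]\leq C(\EE[Z]+\gamma^2b^2)$. If $(X_i)$ is an orthonormal basis of $(\HH,\|\cdot\|)$, that of the second term is
$$
\sum_i\ip{\E S}{TX_i}^2+\sum_i\Var\ip S{TX_i}.
$$
The first sum is the squared dual norm of $X\mapsto\ip{\E S}{TX}$, which is at most $C\gamma^2b^2$ by~\eqref{eq:Epsi}. By~\eqref{eq:poincare}, the second sum is at most $C\log d\,\sum_iF[TX_i]=C\log d\ \EE[Z]$.

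\item We have $\nabla R_3=UB+\beta\nabla U$. Since $0\leq\ip S\Delta\leq4F[\Delta]$, the $L^2$ norm of $U$ is at most $C(b\sqrt{Kd}+p+b^2)\leq Cb\sqrt{Kd}$. Next, $\|\nabla U\|_*\leq\sqrt{Kd}+8F[\Delta]^{1/2}$ has $L^4$ norm at most $C\sqrt{Kd}$. Finally $\|B\|_*\leq\gamma/\sqrt{Kd}$, and the $L^4$ norm of $\beta$ is at most $C\gamma b/\sqrt{Kd}$. Thus $\E\|\nabla R_3\|_*^2\leq C\gamma^2b^2$. The same bounds give $\E|R_3|\leq C\gamma b^2$.
\end{itemize}
By~\eqref{eq:poincare} and homogeneity, for all $Z\in\HH$,
\begin{equation}\label{eq:varR}
(\Var R)^{1/2}\leq C\log d\,\big(\EE[Z]^{1/2}+\gamma b\|Z\|\big)\leq C\eps\|Z\| .
\end{equation}
The linear form $X\mapsto\ip A{TX}$ has dual norm at most $\gamma\|Z\|\,\|A\|_*$. With the bound on $\beta$, this gives
\begin{equation}\label{eq:field}
\E|\ip A{v-Z}|\leq\E|\ip A{T\Delta}|+\E|\beta\ip A\Delta|\leq C\gamma b\,\|Z\|\,\|A\|_* .
\end{equation}

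\medskip\noindent\emph{Step 4: variance and normality.}
The choice $u=1$ in~\eqref{eq:stein} gives $H(Z,\bD)=-\E R$. The choice $u=\ip A{\Delta-\bD}$, together with~\eqref{eq:varR} and~\eqref{eq:field}, gives
\begin{equation}\label{eq:cov}
\Big|\Cov\big(H(Z,\Delta),\ip A\Delta\big)-\ip AZ\Big|\leq C\log d\,\big(\EE[Z]^{1/2}+\gamma b\|Z\|\big)\|A\|_* .
\end{equation}
For $Z=H^{-1}A$ we get
\begin{equation}\label{eq:var}
\Var\ip A\Delta=\big(1+O(\eps)\big)\sigma_A^2 .
\end{equation}
Now let $\sigma_A=1$, $Z=H^{-1}A$ and $\xi=\ip A{\Delta-\bD}$. For $u=g(\xi)$, identity~\eqref{eq:stein} becomes
$$
\E\big[\xi g(\xi)-g'(\xi)\big]=\E\big[g'(\xi)\ip A{v-Z}\big]-\E\big[(R-\E R)\,g(\xi)\big].
$$
The right side is $O(\eps)$, uniformly over the $C^1$ functions with $|g|\leq\sqrt{\pi/2}$ and $|g'|\leq2$. By Stein's lemma~\cite[theorem 3.3.1]{NP}, the supremum of the left side over these functions bounds the total variation distance between $\xi$ and the standard normal law.

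\medskip\noindent\emph{Step 5: the mean.}
Take $\|Z\|=1$. By~\eqref{eq:psi}, \eqref{eq:sums} and~\eqref{eq:var}, we have $\E[\psi(\delta_\mu)-\delta_\mu]=-h_\mu+O(\eps h_\mu+\bd_\mu^2)$. The Cauchy--Schwarz inequality and~\eqref{eq:sums} then give
$$
\E R_1=-\sum_\mu n_\mu h_\mu z_\mu+O(\eps b).
$$
Next, with $A_\mu=B\circ a_\mu$,
$$
\E R_2=\ip{\E S}{T\bD}+\sum_\mu n_\mu\Cov\big(\psi(\delta_\mu)-\delta_\mu,\ip{A_\mu}\Delta\big)+\sum_\mu n_\mu\Cov\big(\delta_\mu,\ip{A_\mu}\Delta\big).
$$
The first term is $O(\gamma b^2)$ by~\eqref{eq:Epsi}. The values of $\psi(x)-x$ at $\delta_\mu$ and at $\bd_\mu$ differ by at most $16|\delta_\mu-\bd_\mu|(|\delta_\mu|+|\bd_\mu|)$. So $\psi(\delta_\mu)-\delta_\mu$ has standard deviation at most $C\gamma b\sqrt{h_\mu}$, and the second term is $O(\gamma b\eta\sqrt p)$. For the third term, apply~\eqref{eq:cov} to the pairs $(H^{-1}a_\mu,A_\mu)$ and sum with the Cauchy--Schwarz inequality. This term equals
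$$
\sum_\mu n_\mu\ip{A_\mu}{H^{-1}a_\mu}+O\big(\eta\,(\overline\eta+\gamma b\sqrt p)\log d\big).
$$
All these errors, as well as $\E R_3$, are $O(\eps b)$. Comparing $H(Z,\bD)=-\E R$ with~\eqref{eq:Delta1}, we find
\begin{equation}\label{eq:mean}
\|\bD-\Delta_1\|\leq C\eps b .
\end{equation}

\medskip\noindent\emph{Step 6: proof of~\eqref{eq:apriori}.}
For $t\geq1$, replace $(n_\mu,K)$ by $(tn_\mu,tK)$. This leaves $\rs$, the $a_\mu$ and $p$ unchanged, and multiplies $H$ by $t$. It divides $\eta$, $\overline\eta$, $\gamma$ and $\|\Delta_1\|$ by $\sqrt t$. Thus $b$ and $\eps$ are continuous non-increasing functions of $t$, and steps 2 to 5 apply for every $t\geq1$. The moments of $\tilde\pi$ are continuous in $t$, by dominated convergence.

Let $J$ be the set of $t\geq1$ for which~\eqref{eq:apriori} holds. It is closed. If $t\in J$ and $c$ is small, then~\eqref{eq:var} and~\eqref{eq:mean} show that~\eqref{eq:apriori} holds with $3/2$ in place of $2$. So $J$ is also open in $[1,\infty)$.

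The density at parameter $t$ is proportional to $\tilde\pi\,e^{-(t-1)\mathcal V}$, where $\tilde\pi$ is the density at $t=1$ and
$$
\mathcal V=\sum_\mu n_\mu\tilde\phi(\delta_\mu)+K\ip{\rs^{-1}}\Delta-K\log\det\rho .
$$
This convex function is smooth near the interior point $\rs$, where it has its unique minimum and has Hessian $H$. By the classical Laplace method, as $t\to\infty$, the mean of $\sqrt t\,\Delta$ tends to zero and its covariance tends to $H^{-1}$. Hence $J$ contains all large $t$, and by connectedness $1\in J$.

\medskip\noindent\emph{Step 7: return to the posterior.}
The posterior is proportional to $\chi\tilde\pi$, where $0\leq\chi\leq1$, and $\chi=1$ when all $\delta_\mu\geq-\frac12$. We know that $|\bd_\mu|\leq\frac14$, that $\Var\delta_\mu\leq2/K$, and that $\sqrt K\geq\log(dM)/\eps$. By (L3),
$$
\tilde\pi(\chi\neq1)\leq Me^{1-\sqrt{K/32}}\leq C\eps^2 .
$$
The density of the posterior with respect to $\tilde\pi$ is therefore within $C\eps$ of $1$ in $L^2(\tilde\pi)$. The variable $\xi$ of step~4 has a bounded fourth moment under $\tilde\pi$. So its mean, its second moment and its law in total variation all change by $O(\eps)$ when $\tilde\pi$ is replaced by the posterior. The conclusions of steps 4 and 5 then give the theorem.
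\end{proof}

\section{Application to quantum compressed sensing}\label{sec:cs}

From now on the prior is flat: $K=d$. The following lemma is deterministic. Its first two assumptions are a restricted isometry property of the Fisher information, at a scale $L$. The third says that at most $k$ eigenvalues of $\rs$ are large at this scale.

\begin{lem}\label{lem:rip}
Let $x_1\geq\dots\geq x_d$ be the eigenvalues of $\rs$. Assume that, for some $L>0$, some $\kappa\geq1$ and some integer $1\leq k<d$:
\begin{itemize}
\item[(i)] $F[X]\leq L|X|_1^2$ for all Hermitian $X$;
\item[(ii)] $\kappa F[Z]\geq L\big(|Z|^2-|Z|_1^2/(8k)\big)$ for all $Z\in\HH$;
\item[(iii)] $x_{k+1}\leq\sqrt{k/L}$;
\item[(iv)] $\kappa\max(L,d/x_1^2)\geq d^2$.
\end{itemize}
Then $b\leq Ck$ and $\eps\leq C(k^3/d)^{1/4}\log(dM)$, where $C$ depends only on $\kappa$.
\end{lem}

\begin{proof}
We work in an eigenbasis $(e_j)$ of $\rs$. Put $y=\sqrt{L/d}\,\rs$, with eigenvalues $y_j$. Call $j$ \emph{large} if $y_j>\sqrt{k/d}$, and \emph{small} otherwise. By (iii), at most $k$ indices are large. The sum of the small $y_j$ is at most $\sqrt{dk}$. Let $Q$ be the projector on the small indices.

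\medskip\noindent\emph{Lower bound on $H$.}
Let $Z\in\HH$. The matrix $Z-QZQ$ has rank at most $2k$. By H\"older's inequality, $|QZQ|_1\leq|Q\rs|\,|\widehat Z|\leq\sqrt{k/L}\,\|Z\|$. Thus $|Z|_1^2\leq4k|Z|^2+2k\|Z\|^2/L$, and (ii) gives $L|Z|^2\leq3\kappa\|Z\|^2$. Adding $d|\widehat Z|^2\leq\|Z\|^2$, and then passing to the dual norm, we get
\begin{equation}\label{eq:compare}
d\sum_{i,j}(1+y_iy_j)|\widehat Z_{ij}|^2\leq4\kappa\|Z\|^2,\qquad\|A\|_*^2\leq\frac{4\kappa}L\sum_{i,j}\min(1,y_iy_j)\,|A_{ij}|^2 .
\end{equation}

\medskip\noindent\emph{Bounds on $p$, $\eta$ and $\overline\eta$.}
Apply (i) to the Hermitian and anti-Hermitian parts of a rank-one matrix. This gives $\sum_\mu n_\mu|u^\dag a_\mu w|^2\leq2L|u|^2|w|^2$ for all vectors $u,w$. Set
$$
\ell_j=\sum_i\min(1,y_iy_j)\leq\min\big(d,\,k+y_j\sqrt{dk}\big).
$$
Then $\sum_j\ell_j\leq3kd$, and~\eqref{eq:compare} gives $p\leq Ckd$.

Let $B=B_Z$. We have $2|(B\circ a_\mu)_{ij}|^2\leq|e_i^\dag a_\mu Be_j|^2+|e_j^\dag a_\mu Be_i|^2$, so the same argument gives $\EE[Z]\leq C\sum_{i,j}\ell_j|B_{ij}|^2$. Moreover
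\begin{equation}\label{eq:B}
B_{ij}=\frac{2\sqrt{y_iy_j}}{y_i+y_j}\,\widehat Z_{ij},\qquad\text{so that}\quad|B_{ij}|^2\leq\min(1,4y_i/y_j)\,|\widehat Z_{ij}|^2 .
\end{equation}
Hence
$$
\EE[Z]\leq C\sum_{i,j}\big(k+\sqrt{dk}\,\min(y_i,y_j)\big)|\widehat Z_{ij}|^2\leq\frac{Ck}d\|Z\|^2+\EE'[Z],
$$
where $\EE'$ collects the terms in which both $i$ and $j$ are large. The quadratic form $\EE'$ has rank at most $k^2$, and $\EE'[Z]\leq C\sqrt{k/d}\,\|Z\|^2$ by~\eqref{eq:compare}. Thus $\eta^2\leq C\sqrt{k/d}$. Since $F\leq H$, the sum $\sum_\mu n_\mu\EE'[H^{-1}a_\mu]$ is at most the trace of $\EE'$ with respect to $H$. Therefore
$$
\overline\eta^{\,2}\leq Ckp/d+Ck^2\sqrt{k/d}\leq Ck^2 .
$$

\medskip\noindent\emph{Bound on $\gamma$.}
Let $X,Z\in\HH$ with $\|X\|=\|Z\|=1$. By~\eqref{eq:B}, we have $|B|\leq|\widehat Z|\leq d^{-1/2}$ and $|\rs^{-1/2}B\rs^{1/2}|\leq2|\widehat Z|$. With (i), this gives
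$$
\|B\circ X\|^2\leq L|B|^2|X|^2+4d\,|\widehat Z|^2|\widehat X|^2\leq C/d .
$$
We have $L|X|^2\leq3\kappa$ and $d|X|^2/x_1^2\leq1$, so $|X|\leq C/d$ by (iv). Hence $d\|B\|_*\leq C|B|$. As $\|\rs\|=d$, we conclude that $\gamma\leq C/\sqrt d$.

\medskip\noindent\emph{Bound on $\Delta_1$.}
Let $\|Z\|=1$. The first sum in~\eqref{eq:Delta1} is at most $\sqrt{p/d}\leq C\sqrt k$ in absolute value. For the second sum, we use the scalar product $\ip{\widehat X}{\widehat X'}$. The corresponding orthogonal projection on $\HH$ is $\operatorname{pr}X=X-\Tr(X)\,\rs^2/\Tr\rs^2$. Choose a basis $(E_l)$ of $\HH$ that is orthonormal for this product and diagonalizes $F$, with eigenvalues $f_l$. Put $p_l=f_l/(f_l+d)$, so that $\sum_lp_l=p$. Then
$$
\sum_\mu n_\mu\ip{B\circ a_\mu}{H^{-1}a_\mu}=\sum_l\frac{F(E_l,T_ZE_l)}{f_l+d}=\ip{\widehat Z}\Gamma-\sum_lp_l\ip B{E_l}\ip{\rs^{-1}}{E_l},
$$
where $\Gamma=\sum_lp_l\widehat E_l^{\,2}\geq0$. Here we used again $\rs^{-1}\circ B=\rs^{-1}Z\rs^{-1}$. Writing $p_l=1-d/(f_l+d)$, we see that the last sum equals
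$$
\ip B{\operatorname{pr}\rs}-\ip B{H^{-1}(d\rs^{-1})}.
$$
Its absolute value is at most $|B|+\gamma\leq C$.

It remains to bound $\Gamma$. For a unit vector $u$, we have $u^\dag\Gamma u=\sum_j\sum_lp_l|e_j^\dag\widehat E_lu|^2$. The inner sum is at most $1$, by Bessel's inequality. On the other hand, for every Hermitian $X$,
$$
\sum_lp_l\ip{\widehat E_l}{\widehat X}^2\leq F[\operatorname{pr}X]/d\leq4L|X|_1^2/d .
$$
Taking for $\widehat X$ the Hermitian and anti-Hermitian parts of $ue_j^\dag$, we see that the inner sum is also at most $8y_j\,u^\dag yu$. Use the first bound for large $j$ and the second for small $j$. This gives $\Gamma\leq kI+8\sqrt{dk}\,y$.

It follows that $|Q\Gamma|^2\leq|Q\Gamma Q|_\infty\Tr\Gamma\leq9kp$. It also follows that the block of $y^{-1/2}\Gamma y^{-1/2}$ on the large indices has operator norm at most $9\sqrt{dk}$. Thus
$$
\sum_{i,j}\frac{|\Gamma_{ij}|^2}{1+y_iy_j}\leq18kp+81k^2d\leq Ck^2d .
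$$
By~\eqref{eq:compare}, $|\ip{\widehat Z}\Gamma|\leq Ck$, and so $\|\Delta_1\|\leq Ck$. Inserting all these bounds in~\eqref{eq:eps} proves the lemma.
\end{proof}

Let now $d$ be a power of two, and let $P_1,\dots,P_q$ be tensor products of Pauli matrices. Each $P_j$ is measured on $n$ independent copies of a state $\rho_0$, so that $N=nq$. The detector has a fixed visibility $\nu\in(0,1)$: the two outcomes are described by $(I\pm\nu P_j)/2$, and are observed $n_{j\pm}$ times. Put $\AAA[X]=\frac dq\sum_j\ip{P_j}X^2$. The restricted isometry property of order $s$ reads
\begin{equation}\label{eq:rip}
\tfrac12|X|\leq\AAA[X]^{1/2}\leq\tfrac32|X|\qquad\text{whenever}\quad|X|_1^2\leq s|X|^2 .
\end{equation}
It covers in particular all Hermitian matrices of rank at most $s$. Liu~\cite{Liu} proved that it holds, with probability as close to one as desired, when the $P_j$ are independent and uniform and $q\geq C'sd\log^6d$ with $C'$ large enough.

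\begin{thm}\label{thm:pauli}
There are constants $c,C>0$, depending only on $\nu$, with the following property. Let $r\geq1$ be an integer with $\eps_0=(r^3/d)^{1/4}\log d\leq c$, and assume~\eqref{eq:rip} with $s\geq Cr$. Let $n\geq1$ be arbitrary, and let $\rho_0$ be any state of rank at most $r$. Then, with probability at least $1-e^{-d}$ over the outcomes:
\begin{itemize}
\item all non-scalar observables $A$ satisfy simultaneously
\begin{gather*}
|V_A-\sigma_A^2|\leq C\eps_0\,\sigma_A^2,\qquad|I_A-\Tr(\rs A)|\leq Cr\,\sigma_A,\\
\big|I_A-\Tr\big((\rs+\Delta_1)A\big)\big|\leq Cr\eps_0\,\sigma_A,
\end{gather*}
and the posterior law of $(\Tr(\rho A)-I_A)/\sigma_A$ is within $C\eps_0$ of the standard normal law in total variation;
\item the projector $\Pi$ on the kernel of $\rho_0$, whose true expectation is zero, satisfies
\begin{equation}\label{eq:leak}
c\min\Bigg(1,\sqrt{\frac{d^3}{N\Tr\rho_0^2}}\Bigg)\leq I_\Pi\leq C\sqrt{\frac{rd^3}N},\qquad I_\Pi\geq c\sqrt{d\,V_\Pi}.
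\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
We check the assumptions of lemma~\ref{lem:rip}. All constants depend only on $\nu$. Put $L_0=N/d$. After merging equal outcomes, we have $M\leq2d^2$.

\medskip\noindent\emph{Assumptions (i) and (ii).}
For every state $\rho$, the numbers $1\pm\nu\ip{P_j}\rho$ lie in $[1-\nu,2]$. So, whatever the outcomes, $F[X]$ lies between two constant multiples of $L_0\,\AAA[X-\Tr(X)\rs]$. From~\eqref{eq:rip} and the triangle inequality, every Hermitian $X$ satisfies
$$
\tfrac14\big(|X|^2-|X|_1^2/s\big)\leq\AAA[X]\leq\tfrac94|X|_1^2 .
$$
Hence (i) and (ii) hold with $L=C_0L_0$ and a constant $\kappa$, as long as $8k\leq s$.

\medskip\noindent\emph{The random event.}
Up to a multiple of the identity, the gradient of $Nf$ is
$$
G(\rho)=\sum_{j,\pm}\frac{\pm\nu\,n_{j\pm}}{1\pm\nu\ip{P_j}\rho}\,P_j .
$$
We can write $G(\rho_0)=\sum_{i=1}^N\zeta_iP_{j(i)}$, where the $\zeta_i$ are independent, centred and bounded. So $\E|G(\rho_0)|\leq C\sqrt{Nd}$. The norm $|G(\rho_0)|$ is a convex function of $(\zeta_i)$, with Lipschitz constant $\sup_{|X|=1}(L_0\AAA[X])^{1/2}\leq\frac32\sqrt N$. A convex $1$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$~\cite[theorem 6.10]{BLM}. Thus, with probability at least $1-e^{-d}$,
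$$
|G(\rho_0)|\leq C\sqrt{Nd}=Cd\sqrt{L_0}.
$$
We argue on this event from now on.

\medskip\noindent\emph{The multiplier.}
Put $D=\rs-\rho_0$, $G_\star=G(\rs)$ and $\Lambda=d\rs^{-1}$. The optimality condition reads
$$
\Lambda=\tau I-G_\star,\qquad\tau=d^2+\ip{G_\star}\rs .
$$
By the mean value theorem, $G(\rho_0)-G_\star=n\sum_jc_j\ip{P_j}DP_j$ with $c\leq c_j\leq C$. Pairing the optimality condition with $D$ therefore gives
$$
cL_0\,\AAA[D]+\ip\Lambda{\rho_0}\leq d^2+\ip{G(\rho_0)}D .
$$
The matrix $D$ is traceless and has at most $r$ negative eigenvalues. So $|D|_1\leq2\sqrt r\,|D|$, and~\eqref{eq:rip} applies to $D$; positivity is used in a similar way in~\cite{KKD}. It follows that $|D|\leq Cd/\sqrt{L_0}$ and $\ip\Lambda{\rho_0}\leq Cd^2$. In particular,
\begin{equation}\label{eq:tail}
\sum_{j>r}x_j\leq\Tr(\rs\Pi)=\Tr(D\Pi)\leq C_1d\sqrt{r/L_0}.
\end{equation}
For Hermitian $X$ of rank at most $s$, the Cauchy--Schwarz inequality gives
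\begin{equation}\label{eq:Gstar}
|\ip{G_\star}X|\leq|G(\rho_0)|\,|X|+CL_0\,\AAA[D]^{1/2}\AAA[X]^{1/2}\leq C_2d\sqrt{L_0}\,|X| .
\end{equation}
So the $l$-th largest singular value of $G_\star$ is at most $C_2d\sqrt{L_0/l}$, for $l\leq s$.

\medskip\noindent\emph{Assumption (iii).}
Let $\tau_0=d\sqrt{L_0/r}/(4C_1)$ and $l=\lceil(16C_1C_2)^2r\rceil$. For suitable constants in the statement, $l\leq s$ and $r+l<d/4$. All but at most $l$ eigenvalues of $\Lambda$ lie within $\tau_0/4$ of $\tau$. By~\eqref{eq:tail}, at least $d/2$ of the $x_j$ are at most $4C_1\sqrt{r/L_0}$. So at least $d/2$ eigenvalues of $\Lambda$ are at least $\tau_0$, and hence $\tau\geq3\tau_0/4$.

All but at most $l$ eigenvalues of $\Lambda$ therefore lie in $[\tau_0/2,\,4\tau/3]$. This gives $x_{l+1}\leq8C_1\sqrt{r/L_0}$. Thus (iii) holds with $k=\max(l,\lceil64C_0C_1^2r\rceil)$, which is of order $r$.

\medskip\noindent\emph{Assumption (iv).}
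If $C_2\sqrt{L_0}\geq d/4$, then $L\geq cd^2$. Otherwise $|G_\star|_\infty\leq d^2/4$, so that $\Lambda\geq d^2I/2$ and $x_1\leq2/d$. In both cases (iv) holds, after enlarging $\kappa$.

Lemma~\ref{lem:rip} now gives $b\leq Cr$ and $\eps\leq C\eps_0$. The first part of the theorem follows from theorem~\ref{thm:main}.

\medskip\noindent\emph{Proof of~\eqref{eq:leak}.}
By~\eqref{eq:Gstar}, $\tau=\ip\Lambda{\rho_0}+\ip{G_\star}{\rho_0}\leq C(d^2+d\sqrt{L_0}\,|\rho_0|)$. At least $d/2$ of the $x_j$ with $j>r$ are at least $3d/(4\tau)$. Hence $\Tr(\rs\Pi)\geq3d^2/(8\tau)$. Together with~\eqref{eq:tail}, this gives the two-sided bound of~\eqref{eq:leak} for $\Tr(\rs\Pi)$. Since $\Pi\geq0$, we have $\sigma_\Pi\leq\Tr(\rs\Pi)/\sqrt d$. The first part of the theorem then shows that $|I_\Pi-\Tr(\rs\Pi)|\leq\frac12\Tr(\rs\Pi)$ and that $V_\Pi\leq2\Tr(\rs\Pi)^2/d$.
\end{proof}

These bounds show that $\rml$ cannot serve as the centre of the expansion. For $D=\rml-\rho_0$, the same computation gives $cL_0|D|^2\leq\ip{G(\rho_0)}D$, and so $|D|_1\leq Cr|G(\rho_0)|_\infty/L_0$. By the matrix Hoeffding inequality~\cite{Tropp}, $|G(\rho_0)|_\infty\leq C\sqrt{N\log d}$ with probability at least $1-1/d$. We recover the usual compressed sensing rate~\cite{Flammia}, $|\rml-\rho_0|_1\leq Crd\sqrt{\log d/N}$. For a pure state, $d$ large and $N\geq d^3$, the bound~\eqref{eq:leak} then yields
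$$
|\rb-\rml|_1\geq c\sqrt{d^3/N}.
$$
This does not contradict the $O(1/N)$ remainder of~\cite{SR}, which concerns a fixed function $f$.

\section{Concluding remark}

In large dimension and small rank, the Bayesian mean and error bars are given by the convex program~\eqref{eq:hedged} and the inverse of its Hessian~\eqref{eq:H}. For Pauli measurements, every variance is obtained with vanishing relative error when $r^3\log^4d\ll d$. Every posterior law is located to within a vanishing fraction of its width when $r^7\log^4d\ll d$. We do not claim that these exponents are optimal, and theorem~\ref{thm:pauli} leaves out the ideal detector $\nu=1$.

By~\eqref{eq:leak}, the flat prior gives up the saving in copies that small rank allows. Its credible intervals also fail to be confidence intervals, since the true value of $\Pi$ lies at least $c\sqrt d$ standard deviations from the mean. Priors that favour small rank, such as the induced priors with integer $K<d$, are natural candidates to repair this. The flows used in the proof of theorem~\ref{thm:main} preserve the rank, so they remain available for these priors. What is missing is a substitute for the Poincar\'e inequality~\eqref{eq:poincare}, because the posterior is no longer log-concave.

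\end{document}
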